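\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}[theorem]{Algorithm}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Limited-Memory Broyden Methods and Conjugate Gradients:\\ Exact Deviation, Termination, and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a quadratic, full-memory methods of the Broyden class with exact line search move along multiples of the preconditioned conjugate-gradient (PCG) directions. We extend this relationship to every memory size $m$ and every choice of parameters. The search direction acquires one explicit extra term, which vanishes exactly when no pair has been discarded or one of the stored pairs is processed with the BFGS formula. We then determine the consequences of that term on strictly convex quadratics. For every fixed parameter other than that of BFGS, if the preconditioned Hessian has at least $m+2$ distinct eigenvalues, almost every starting point yields a run that never terminates. The same holds for limited-memory SR1 when $1$ is not an eigenvalue. Finally, for $m$ up to a constant times $\sqrt{\kappa}$, limited-memory DFP and SR1 can need $\Omega(\kappa/m)$ iterations to halve the error on a problem with condition number at most $\kappa$ that PCG solves in $m+2$ iterations. For those two methods, memory of order $\sqrt{\kappa}$ is necessary and sufficient to match the worst-case complexity of PCG at fixed accuracy.
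\end{abstract}

\noindent\textbf{Key words.} Broyden class, limited-memory quasi-Newton method, conjugate-gradient method, LBFGS, LDFP, LSR1, quadratic termination, worst-case complexity

\smallskip
\noindent\textbf{AMS subject classifications.} 65F10, 65K05, 90C20, 90C53

\section{Introduction}

This paper concerns the computation of a stationary point of
\begin{equation}\label{eq:q}
q(x)=\tfrac12x^TAx-b^Tx,
\end{equation}
where $A=A^T\in\mathbb{R}^{n\times n}$ and $b\in\mathbb{R}^n$. The problem arises at each iteration of Newton-type methods, where it is usually handled by the preconditioned conjugate-gradient method (PCG) \cite{HS,Steihaug}. When $A$ is positive definite, PCG ends after at most $n$ iterations. It also reduces the error by any fixed factor in $O(\sqrt\kappa)$ iterations, where $\kappa$ is the condition number of the preconditioned Hessian.

Quasi-Newton methods of the Broyden class share both properties, because they produce the PCG iterates. On large problems, however, only the $m$ latest curvature pairs can be kept. We give the exact relationship between the resulting limited-memory directions and those of PCG, and we study termination and complexity when the two differ.

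\subsection*{Related research}

The agreement between full-memory Broyden methods and PCG goes back to Broyden \cite{Broyden}; see also Dixon \cite{Dixon} and Nazareth \cite{Nazareth}. Forsgren and Odland \cite{FO15,FO18} relate the Broyden parameter to the scaling of the direction and characterize the matrices that yield directions parallel to those of PCG.

Our starting point is the work of Bourhis, Cordelier, Dussault, Mouhtal, and Orban \cite{BCDMO}. Their main result, \cite[Theorem~3.1]{BCDMO}, is a recurrence for the ratio between the full-memory Broyden and PCG directions that allows indefinite $A$. In \cite[Theorem~4.1]{BCDMO}, they show that limited-memory BFGS (LBFGS) reproduces the PCG directions, as was shown for positive definite $A$ by Shanno \cite{Shanno} for $m=1$ and by Nocedal \cite{Nocedal} for all $m$. They observe numerically that limited-memory SR1 (LSR1) deteriorates after about $m$ iterations. They ask whether the cause is indefiniteness, a vanishing denominator, or loss of conjugacy.

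The closest earlier work on other limited-memory updates is that of Kolda, O'Leary, and Nazareth \cite{KON}. They give conditions for a general limited-memory scheme to terminate in $n$ steps, and conclude that BFGS is the only member of the Broyden family that does so. The failure of $n$-step termination for a fixed non-BFGS member is thus their result. It does not exclude later termination or an $O(\sqrt\kappa)$ complexity bound, which are the questions treated in Sections~\ref{sec:term} and~\ref{sec:lower}. Ek and Forsgren \cite{EF} construct other limited-memory approximations whose directions are parallel to those of PCG.

Loss of termination is known for two other modifications of the conjugate-gradient method. Forsythe \cite{Forsythe} treats restarts, while Crowder and Wolfe \cite{CW} and Powell \cite{Powell} treat a nonstandard first direction. In the present paper, all methods are started in the standard way and are never restarted.

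\subsection*{Contributions}

\begin{enumerate}
\item We give a closed formula for the limited-memory direction at a PCG iterate (Theorem~\ref{thm:main}). It allows indefinite $A$, any memory, and parameters that vary with both the pair and the iteration. Theorems~3.1 and~4.1 of \cite{BCDMO} are special cases.
\item We deduce a necessary and sufficient condition for agreement with PCG, answer the question of \cite{BCDMO} on LSR1, and give two ways of restoring agreement for any member of the class (Sections~\ref{sec:rel} and~\ref{sec:after}).
\item We show that a single iteration that violates the condition generically prevents termination at \emph{every} later iteration (Theorem~\ref{thm:term}).
\item We prove a lower complexity bound for limited-memory DFP (LDFP) and LSR1 that is uniform in $m$ (Theorem~\ref{thm:lower}). For fixed $m$ and relative accuracy $\varepsilon\in[e^{-\kappa},1/2]$, it matches the upper bound $O(\kappa\log(1/\varepsilon))$.
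\end{enumerate}

\subsection*{Notation}

We write $g_k=\nabla q(x_k)$, $s_k=x_{k+1}-x_k$, and $y_k=g_{k+1}-g_k=As_k$. The norm $\|\cdot\|$ is Euclidean, and $\|v\|_B^2=v^TBv$ for $B\succeq0$. Components are numbered from $0$, and $e_0,e_1,\dots$ are the coordinate vectors. Empty sums equal $0$ and empty products equal $1$. ``Almost every'' refers to Lebesgue measure. Arithmetic is exact throughout, and $H_0=H_0^T\succ0$ is fixed.

\section{Background}

\subsection{Updates of the Broyden class}

For $H=H^T$, $s^Ty\neq0$, and $\tau\in\mathbb{R}$, let
\begin{equation}\label{eq:update}
\mathcal U(H,s,y;\tau)=VHV^T+\frac{ss^T}{s^Ty}-\tau ww^T,
\qquad V=I-\frac{sy^T}{s^Ty},\qquad w=VHy.
\end{equation}
The BFGS update is $\tau=0$. Expanding \eqref{eq:update} shows that the Broyden update with parameter $\phi$, in the convention of \cite{BCDMO}, and the SR1 update correspond respectively to
\begin{equation}\label{eq:tau}
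\tau=\frac{1-\phi}{y^THy}
\qquad\text{and}\qquad
\tau=\frac{1}{y^THy-s^Ty}.
\end{equation}
DFP is $\phi=0$. For $\phi=1$, we set $\tau=0$ even if $y^THy=0$. Note that an SR1 update never has $\tau=0$.

\subsection{Limited-memory methods}

As in LBFGS, the approximation is rebuilt from $H_0$ at each iteration.

\begin{algo}[limited-memory Broyden method]\label{alg}
Choose $x_0$ and $m\ge1$. For $k=0,1,\dots$, while $g_k\ne0$:
\begin{enumerate}
\item Set $\ell=\max(0,k-m)$ and $H_{k,\ell}=H_0$.
\item For $i=\ell,\dots,k-1$, choose $\tau_{k,i}$ and set $H_{k,i+1}=\mathcal U(H_{k,i},s_i,y_i;\tau_{k,i})$.
\item Set $H_k=H_{k,k}$, $d_k=-H_kg_k$, and $x_{k+1}=x_k-\dfrac{g_k^Td_k}{d_k^TAd_k}\,d_k$.
\end{enumerate}
\end{algo}

Iteration $k$ is \emph{well defined} if the earlier ones are, the numbers $\tau_{k,i}$ exist, $g_k^Td_k\ne0$, and $d_k^TAd_k\neq0$. In that case, $g_k\ne0$ and $s_k^Ty_k\neq0$. The method \emph{breaks down} if it reaches an iteration that is not well defined although $g_k\neq0$. LBFGS($m$), LDFP($m$), and LSR1($m$) use the same formula in every update.

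\subsection{The preconditioned conjugate-gradient method}

PCG with preconditioner $H_0$ applies the same line search along
\begin{equation}\label{eq:pcg}
p_k=-H_0g_k+\beta_kp_{k-1},\qquad \beta_k=\rho_k/\rho_{k-1},\qquad \rho_k=g_k^TH_0g_k,
\end{equation}
with $\beta_0=0$ and $p_{-1}=0$. If $p_i^TAp_i\neq0$ for $i<k$, then \cite{HS}
\begin{equation}\label{eq:orth}
g_j^TH_0g_i=g_j^Tp_i=p_j^TAp_i=0\quad(i<j\le k),\qquad g_j^Tp_j=-\rho_j\quad(j\le k).
\end{equation}
The usual inductive proof of \eqref{eq:orth} does not require $A$ to be definite.

If $A\succ0$, then $x_k$ minimizes $q$ over $x_0+\spn\{(H_0A)^iH_0g_0:0\le i<k\}$. PCG then reaches the minimizer $x_*$ in at most $n_*$ iterations, where $n_*$ is the number of distinct eigenvalues of $H_0A$. If $\kappa$ is the ratio of the largest to the smallest of them, then \cite{Luenberger}
\begin{equation}\label{eq:cheb}
q(x_k)-q(x_*)\le4\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2k}\big(q(x_0)-q(x_*)\big).
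\end{equation}

\section{Relationship between limited-memory methods and PCG}\label{sec:rel}

In this section, $A$ may be indefinite. We examine iteration $k$ under the following assumption.

\begin{assumption}\label{asm:agree}
Iterations $0,\dots,k-1$ of Algorithm~\ref{alg} are well defined, and $x_0,\dots,x_k$ are the PCG iterates with preconditioner $H_0$.
\end{assumption}

The next theorem extends \cite[Theorem~3.1]{BCDMO} to arbitrary memory. As in \cite{Nazareth,BCDMO}, the proof tracks the action of the intermediate matrices on later gradients.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asm:agree} hold, let $\ell=\max(0,k-m)$, and let $\tau_{k,\ell},\dots,\tau_{k,k-1}$ be any real numbers. Define
\[
\gamma_{k,\ell}=\pi_{k,\ell}=1,\qquad
\gamma_{k,i+1}=1-\tau_{k,i}\rho_{i+1},\qquad
\pi_{k,i+1}=\tau_{k,i}\rho_{i+1}\pi_{k,i}\qquad(\ell\le i<k).
\]
Then
\begin{equation}\label{eq:main}
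d_k=\gamma_{k,k}\,p_k-\beta_\ell\Big(\prod_{i=\ell}^{k-1}\tau_{k,i}\rho_{i+1}\Big)p_{\ell-1}.
\end{equation}
Moreover, $y_i^TH_{k,i}y_i=\gamma_{k,i}\rho_i+\rho_{i+1}$ for $\ell\le i<k$. If that number is nonzero and the corresponding update has Broyden parameter $\phi_{k,i}$, then
\begin{equation}\label{eq:gamma}
\gamma_{k,i+1}=\frac{\gamma_{k,i}\rho_i+\phi_{k,i}\rho_{i+1}}{\gamma_{k,i}\rho_i+\rho_{i+1}}.
\end{equation}
\end{theorem}

\begin{proof}
Drop the first index of $\gamma$, $\pi$, and $\tau$, and let $z=\beta_\ell p_{\ell-1}$. We show by induction on $i=\ell,\dots,k$ that
\begin{equation}\label{eq:ind}
-H_{k,i}g_i=\gamma_ip_i-\pi_iz,\qquad H_{k,i}g_j=H_0g_j\quad(i<j\le k).
\end{equation}
For $i=\ell$, this follows from $H_{k,\ell}=H_0$ and \eqref{eq:pcg}. Suppose that it holds for some $i<k$. Then
\begin{equation}\label{eq:Hy}
H_{k,i}y_i=H_0g_{i+1}+\gamma_ip_i-\pi_iz.
\end{equation}
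The vectors $s_i$ and $y_i$ are nonzero multiples of $p_i$ and $Ap_i$. Hence \eqref{eq:orth} gives
\[
y_i^TH_0g_{i+1}=\rho_{i+1},\qquad y_i^Tp_i=\rho_i,\qquad y_i^Tz=y_i^Tp_{i+1}=0,
\]
so that $y_i^TH_{k,i}y_i=\gamma_i\rho_i+\rho_{i+1}$.

Let $V$ and $w$ be as in \eqref{eq:update} for this update. We have $Vp_i=0$, $Vz=z$, and $Vp_{i+1}=p_{i+1}$. By \eqref{eq:pcg} and \eqref{eq:Hy},
\[
VH_0g_{i+1}=-p_{i+1},\qquad w=-p_{i+1}-\pi_iz.
\]
For $i<j\le k$, we have $s_i^Tg_j=0$. Thus $V^Tg_j=g_j$ and
\[
H_{k,i+1}g_j=VH_0g_j-\tau_i(w^Tg_j)w.
\]
If $j>i+1$, then $y_i^TH_0g_j=w^Tg_j=0$, and the right-hand side is $H_0g_j$. If $j=i+1$, then $w^Tg_j=\rho_{i+1}$, and
\[
-H_{k,i+1}g_{i+1}=(1-\tau_i\rho_{i+1})p_{i+1}-\tau_i\rho_{i+1}\pi_iz.
\]
This proves \eqref{eq:ind}, whose case $i=k$ is \eqref{eq:main}. Finally, \eqref{eq:gamma} follows from \eqref{eq:tau}.
\end{proof}

With full memory, $\ell=0$ and the last term of \eqref{eq:main} is absent. Then \eqref{eq:gamma} is the recurrence of \cite[Theorem~3.1]{BCDMO}. With all $\tau_{k,i}=0$, we recover \cite[Theorem~4.1]{BCDMO}. Formula \eqref{eq:main} needs neither nonsingular approximations nor $y_i^TH_{k,i}y_i\neq0$.

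\begin{corollary}\label{cor:iff}
Let Assumption~\ref{asm:agree} hold and let iteration $k$ be well defined. Then $x_{k+1}$ is the PCG iterate if and only if $k\le m$ or at least one of $\tau_{k,k-m},\dots,\tau_{k,k-1}$ is zero. Otherwise, $d_k^TAs_{k-m-1}\neq0$.
\end{corollary}

\begin{proof}
If the condition holds, then $d_k=\gamma_{k,k}p_k$ and $d_k^TAd_k\ne0$, so the two line searches give the same point. If it fails, then $\ell\ge1$ and $\beta_\ell\pi_{k,k}\neq0$. By \eqref{eq:orth},
\[
d_k^TAp_{\ell-1}=-\beta_\ell\pi_{k,k}\,p_{\ell-1}^TAp_{\ell-1}\neq0,
\]
so the nonzero step $s_k$ is not parallel to $p_k$.
\end{proof}

\begin{corollary}\label{cor:sr1}
Consider LSR1($m$), or Algorithm~\ref{alg} with a fixed $\phi\neq1$. If iterations $0,\dots,m+1$ are well defined, then $x_0,\dots,x_{m+1}$ are the PCG iterates and $x_{m+2}$ is not.
\end{corollary}

\begin{proof}
By \eqref{eq:tau}, no $\tau_{k,i}$ vanishes. Apply Corollary~\ref{cor:iff} for $k=0,\dots,m+1$.
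\end{proof}

For example, let $A=\operatorname{tridiag}(-1,2,-1)$ have order $3$, and let $b=e_0$, $x_0=0$, and $H_0=I$. Then $p_0=e_0$, $\beta_1=\frac14$, $\rho_2=\frac19$, and $p_2=\frac19(1,2,3)^T$. For LSR1($1$), $\tau_{2,1}=\frac{36}{7}$, and \eqref{eq:main} gives $d_2=\frac37p_2-\frac17p_0=\frac1{21}(-2,2,3)^T$.

The next two results restore agreement with PCG. The first follows from \eqref{eq:main} by induction on $k$.

\begin{corollary}\label{cor:repair}
If the newest pair is always processed with the BFGS formula, then $d_k=p_k$ for as long as PCG is defined, whatever real numbers $\tau_{k,i}$ are used for the other pairs.
\end{corollary}

The second keeps the $m$ latest corrections as they were first computed, instead of rebuilding them.

\begin{proposition}\label{prop:frozen}
Let $m\geq1$, and replace $H_k$ in Algorithm~\ref{alg} by
\[
\widetilde H_k=H_0+\sum_{i=\max(0,k-m)}^{k-1}C_i,\qquad
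C_i=\mathcal U(\widetilde H_i,s_i,y_i;\tau_i)-\widetilde H_i,
\]
where each $\tau_i$ is given by one of the rules \eqref{eq:tau}. For as long as the full-memory method with the same rules is well defined, both methods have the same directions, and hence generate the PCG iterates.
\end{proposition}

\begin{proof}
Let $H_k$ denote the full-memory matrix. The correction $\mathcal U(H,s,y;\tau)-H$ is symmetric and has range in $\spn\{s,Hy\}$. Under \eqref{eq:tau}, it depends on $H$ only through $Hy$.

Both methods have the same $d_0$. Suppose that they share $d_0,\dots,d_k$ and $C_0,\dots,C_{k-1}$. By \eqref{eq:Hy} with $z=0$, the range of $C_i$ lies in $\spn\{p_i,p_{i+1}\}$. Hence $C_ig_j=0$ for $i+2\le j\le k+1$. The matrix $H_k-\widetilde H_k$ is a sum of corrections with $i\le k-2$, so it annihilates $y_k$. Thus both methods compute the same $C_k$. Likewise, $H_{k+1}-\widetilde H_{k+1}$ is a sum of corrections with $i\le k-1$, so it annihilates $g_{k+1}$. Thus both compute the same $d_{k+1}$.
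\end{proof}

\section{Convergence after departure from PCG}\label{sec:after}

The rest of the paper uses the following assumption.

\begin{assumption}\label{asm:pd}
The matrix $A$ is positive definite, and each update in Algorithm~\ref{alg} uses one of the rules \eqref{eq:tau}.
\end{assumption}

Algorithm~\ref{alg} and PCG are invariant under the change of variables $x\mapsto A^{1/2}(x-x_*)$, $H\mapsto A^{1/2}HA^{1/2}$. All remaining lemmas and proofs use these \emph{normalized variables}, in which
\[
q(x)-q(x_*)=\tfrac12\|x\|^2,\qquad g_k=x_k,\qquad y_k=s_k.
\]
The initial matrix becomes $G=A^{1/2}H_0A^{1/2}$, which has the same eigenvalues as $H_0A$. We let $u_i=s_i/\|s_i\|$.

\begin{lemma}\label{lem:elim}
Let Assumption~\ref{asm:pd} hold and let iterations $0,\dots,k-1$ be well defined.
\begin{enumerate}
\item[(i)] The vectors $u_i$, $\max(0,k-m-1)\le i<k$, are orthonormal and orthogonal to $x_k$.
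\item[(ii)] Write $G$ in an orthonormal basis that begins with $u_\ell,\dots,u_{k-1}$. If the updates of iteration $k$ exist, then $H_k=\diag(I,Z_k)$, where $Z_k$ results from $G$ by $k-\ell$ successive eliminations
\begin{equation}\label{eq:elim}
\begin{bmatrix}a&c^T\\c&Y\end{bmatrix}\longmapsto Y-\omega(a)\,cc^T,
\qquad
\omega(a)=\begin{cases}(1-\phi)/a&\text{for parameter }\phi,\\ 1/(a-1)&\text{for SR1.}\end{cases}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
If $y=s$ and $u=s/\|s\|$, then $V=I-uu^T$, and \eqref{eq:update} becomes
\[
uu^T+V\big(H-\omega(u^THu)\,Huu^TH\big)V.
\]
Applied to orthonormal vectors in turn, this formula gives (ii). Thus (i) at index $k$ implies (ii) at index $k$. Together, they show that $d_k=-H_kx_k$ is orthogonal to $u_\ell,\dots,u_{k-1}$, and hence so are $u_k$ and $x_{k+1}$. The line search gives $u_k^Tx_{k+1}=0$. This is (i) at index $k+1$, and (i) is vacuous at index $0$.
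\end{proof}

The next bound combines eigenvalue monotonicity with the Kantorovich inequality, in the manner of Fletcher \cite{Fletcher} and Oren and Luenberger \cite{OL}.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{asm:pd} hold, let $\lambda_-\le\lambda_+$ be the extreme eigenvalues of $H_0A$, and let $\kappa=\lambda_+/\lambda_-$. Suppose that each update either has $\phi\in[0,1]$ or is an SR1 update, and that $1\notin[\lambda_-,\lambda_+]$ if SR1 is used. Then the method does not break down, every $H_k$ is positive definite, and
\[
q(x_{k+1})-q(x_*)\le\Big(\frac{\kappa-1}{\kappa+1}\Big)^2\big(q(x_k)-q(x_*)\big).
\]
\end{theorem}

\begin{proof}
Suppose that the matrix on the left of \eqref{eq:elim} has spectrum in $[\lambda_-,\lambda_+]$. Then so does $Y$, the pivot $a$ lies in that interval, $\omega=\omega(a)$ exists, and
\[
cc^T\preceq(a-\lambda_-)(Y-\lambda_-I),\qquad cc^T\preceq(\lambda_+-a)(\lambda_+I-Y).
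\]
Hence $Y-\omega cc^T$ has spectrum in $[\lambda_-,\lambda_+]$ in each of two cases: $\omega\ge0$ and $\omega(a-\lambda_-)\le1$, or $\omega\le0$ and $|\omega|(\lambda_+-a)\le1$. The first case covers $\phi\in[0,1]$ and SR1 with $\lambda_->1$. The second covers SR1 with $\lambda_+<1$.

Thus $\lambda_-I\preceq Z_k\preceq\lambda_+I$, and iteration $k$ is well defined if $x_k\neq0$. By Lemma~\ref{lem:elim}, $x_k$ lies in the subspace on which $Z_k$ acts, and
\[
\frac{\|x_{k+1}\|^2}{\|x_k\|^2}
=1-\frac{(x_k^TZ_kx_k)^2}{\|x_k\|^2\|Z_kx_k\|^2}
\le1-\frac{4\lambda_-\lambda_+}{(\lambda_-+\lambda_+)^2}.
\]
The last step is the Kantorovich inequality \cite{Luenberger} for the vector $Z_k^{1/2}x_k$.
\end{proof}

This answers the question of \cite{BCDMO}. When $1\notin[\lambda_-,\lambda_+]$, LSR1 meets neither an indefinite approximation nor a zero denominator. By Corollaries~\ref{cor:iff} and~\ref{cor:sr1}, it nevertheless leaves PCG at iteration $m+1$ unless it has already terminated. The cause is loss of conjugacy with the discarded step.

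The next two sections use a standard description of PCG on tridiagonal matrices.

\begin{lemma}\label{lem:tri}
Let $G\succ0$ be tridiagonal of order $n$ with nonzero subdiagonal entries, and let $Gx_0$ be a nonzero multiple of $e_0$. Then PCG takes exactly $n$ steps, $u_i=\pm e_i$, and $x_k$ is obtained by setting the first $k$ components of $x_0$ to zero.
\end{lemma}

\begin{proof}
The iterate $x_k$ minimizes $\|x\|$ over $x_0+\spn\{Gx_0,\dots,G^kx_0\}=x_0+\spn\{e_0,\dots,e_{k-1}\}$. The last component of $x_0$ is nonzero, since otherwise rows $n-1,\dots,1$ of $Gx_0$ would force $x_0=0$. Hence $x_k\neq0$, and so $s_k\ne0$, for $k<n$.
\end{proof}

\section{Loss of finite termination}\label{sec:term}

A \emph{schedule} assigns in advance to each update $(k,i)$ of Algorithm~\ref{alg} either a real parameter $\phi_{k,i}$ or the SR1 rule. Let $k_*$ be the least $k>m$ such that iteration $k$ contains no BFGS update, with $k_*=\infty$ if there is none.

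A schedule is \emph{one-sided} if its non-BFGS updates all have $\phi<1$, or all have $\phi>1$, or are all SR1 updates. LSR1($m$) and the methods with fixed $\phi\neq1$ are one-sided and have $k_*=m+1$.

\begin{theorem}\label{thm:term}
Let Assumption~\ref{asm:pd} hold, fix a schedule, and let $n_*$ be the number of distinct eigenvalues of $H_0A$.
\begin{enumerate}
\item[(i)] If $n_*\le k_*$, Algorithm~\ref{alg} reaches $x_*$ in at most $n_*$ iterations unless it breaks down first.
\item[(ii)] Let $n_*>k_*$ and let the schedule be one-sided. If SR1 is used, assume that $1$ is not an eigenvalue of $H_0A$. Then, for almost every $x_0$, all iterations are well defined and $x_k\neq x_*$ for every $k$.
\item[(iii)] For any schedule with $k_*<n$, the conclusion of (ii) holds for almost every pair $(A,x_0)$ with $A\succ0$.
\end{enumerate}
\end{theorem}

Parts (ii) and (iii) apply even if all updates after iteration $k_*$ are BFGS updates. Their proof rests on a model problem of order $m+2$.

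\subsection{A nearly diagonal model problem}

Let $k_*<\infty$, and let $\lambda_0,\dots,\lambda_{m+1}$ be positive numbers, different from $1$ if SR1 is used. Let $\omega_{j,i}$ be the function in \eqref{eq:elim} for the $i$th update of iteration $k_*+j(m+2)$. For $j\ge0$, define
\begin{equation}\label{eq:P}
\chi_j=(-1)^m\prod_{i=1}^m\omega_{j,i}(\lambda_i),\qquad
P_j(\theta)=\chi_j\theta^{2j}+(1-\theta)\sum_{i=0}^{j-1}\chi_i\theta^{2i}.
\end{equation}
By the definition of $k_*$, $\chi_0\neq0$.

\begin{lemma}\label{lem:model}
Let $G=G(t)$ be symmetric tridiagonal of order $m+2$. Suppose that its subdiagonal entries equal $t$ and that its diagonal tends to $(\lambda_0,\dots,\lambda_{m+1})$ as $t\to0$. Enter iteration $k_*$ at the point $e_{m+1}$ with stored steps $e_1,\dots,e_m$, oldest first. Let $\theta=\lambda_{m+1}/\lambda_0$, and assume that $P_j(\theta)\neq0$ for all $j\ge0$. Then, for each $K\ge k_*$, iterations $k_*,\dots,K$ are well defined for all sufficiently small $t\neq0$.
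\end{lemma}

\begin{proof}
\emph{Step 1: each iteration is a plane rotation.}
We maintain an orthogonal matrix $F=[f_0\ \cdots\ f_{m+1}]$ and an index $r$, taken modulo $m+2$. The current point is a nonzero multiple of $f_r$, and the stored steps are parallel to $f_{r+2},\dots,f_{r+m+1}$, oldest first. Initially, $F=I$ and $r=m+1$.

Let $J=F^TGF$. As in Lemma~\ref{lem:elim}(ii), eliminating the stored indices from $J$ leaves a $2\times2$ matrix $Z$ indexed by $r$ and $r+1$. If the eliminations exist and $Z_{rr}\neq0$, the iteration is well defined. With $\psi=\arctan(Z_{r+1,r}/Z_{rr})$, set
\[
f_r'=\cos\psi\,f_r+\sin\psi\,f_{r+1},\qquad
f_{r+1}'=-\sin\psi\,f_r+\cos\psi\,f_{r+1}.
\]
The step is parallel to $f_r'$. The new point is a multiple of $f_{r+1}'$, and it is nonzero if and only if $Z_{r+1,r}\ne0$. Replacing these two columns changes $F$ into $FQ$ and $J$ into $Q^TJQ$, where $Q$ is a plane rotation. The index $r$ increases by one.

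\emph{Step 2: leading terms.}
Call a matrix function $X(t)$ \emph{graded} if each $X_{ij}(t)/t^{|i-j|}$ has a finite limit as $t\to0$. We call that limit the leading coefficient of the entry. With $D=\diag(1,t,\dots,t^{m+1})$, the matrix $\widehat X=\lim_{t\to0}D^{-1}XD$ is lower triangular and contains the leading coefficients for $i\ge j$. Products of graded matrices are graded, and $\widehat{XY}=\widehat X\widehat Y$.

Suppose that $J$ is graded and that $\widehat J$ has diagonal $\Lambda=\diag(\lambda_i)$. Eliminating an index $l$ subtracts $\omega J_{il}J_{lj}$ from entry $(i,j)$, where $\omega$ has a finite limit. Since $|i-l|+|l-j|\ge|i-j|$, the remaining entries stay graded. A leading coefficient can change only if $l$ lies strictly between $i$ and $j$. In particular, the pivot at index $l$ tends to $\lambda_l$ at every stage, and $Z_{rr}\to\lambda_r$. So the eliminations exist and $Z_{rr}\ne0$ for small $t$. It remains to show that $J$ keeps this form and that $Z_{r+1,r}$ always has a nonzero leading coefficient.

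\emph{Step 3: one cycle of $m+2$ iterations.}
Let $E_{ij}=e_ie_j^T$ and $E=E_{m+1,0}$. We claim that, at the start of iteration $k_*+j(m+2)$, the matrix $J$ is graded and
\begin{equation}\label{eq:cycle}
\widehat J=\Lambda+\sum_{i=0}^m\sigma_iE_{i+1,i}+\zeta_jE,\qquad
\prod_{i=0}^m\sigma_i=\theta^j,\qquad
\theta^j\zeta_j=(1-\theta)\sum_{i<j}\chi_i\theta^{2i},
\end{equation}
where the $\sigma_i>0$ depend on $j$. For $j=0$, this holds with $\sigma_i=1$ and $\zeta_0=0$. Assume that it holds for $j$.

The first iteration of the cycle has $r=m+1$ and eliminates $1,\dots,m$ in that order. Just before index $i$ is eliminated, entry $(i,0)$ has leading coefficient $\sigma_0\prod_{l=1}^{i-1}(-\omega_{j,l}(\lambda_l)\sigma_l)$. Therefore
\[
\nu_j:=\lim_{t\to0}Z_{m+1,0}/t^{m+1}=\zeta_j+\chi_j\theta^j=\theta^{-j}P_j(\theta)\neq0.
\]
The rotation is graded, with $\widehat Q=I-(\nu_j/\lambda_{m+1})E$. We have $E\widehat J=\lambda_0E$, $\widehat JE=\lambda_{m+1}E$, and $E^2=0$. Thus passing to $\widehat Q^{-1}\widehat J\widehat Q$ only replaces $\zeta_j$ by
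\[
\zeta_{j+1}=\zeta_j+(\theta^{-1}-1)\nu_j.
\]
It follows that $\theta^{j+1}\zeta_{j+1}=\theta^j\zeta_j+(1-\theta)\chi_j\theta^{2j}$, as required in \eqref{eq:cycle}.

The other iterations of the cycle have $r=0,\dots,m$. No index lies strictly between $r$ and $r+1$, so $Z_{r+1,r}/t\to\widehat J_{r+1,r}$. Conjugating a lower triangular matrix by $I+\alpha E_{i+1,i}$ preserves its diagonal and all its subdiagonal entries except $(i+1,i)$. By induction on $r$, the limit above is therefore still $\sigma_r\ne0$, and the rotation is graded with $\widehat Q=I+(\sigma_r/\lambda_r)E_{r+1,r}$. The product of these $m+1$ matrices, in order, is
\[
L=I+\sum_{r=0}^m(\sigma_r/\lambda_r)E_{r+1,r}.
\]
Before these iterations, $\widehat J=L\Lambda+\zeta_{j+1}E$. Since $LE=EL=E$, it becomes
\[
L^{-1}(L\Lambda+\zeta_{j+1}E)L=\Lambda L+\zeta_{j+1}E.
\]
(On the bidiagonal part, this is a step of Rutishauser's LR transformation \cite{Rutishauser}.) Each $\sigma_r$ is multiplied by $\lambda_{r+1}/\lambda_r$, so their product is multiplied by $\theta$. This proves \eqref{eq:cycle} for $j+1$.

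Up to iteration $K$, only finitely many conditions must hold, and each holds for small $t\neq0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:term}}

By Corollary~\ref{cor:iff}, the well-defined iterations with $k<k_*$ are PCG iterations. This gives (i).

Fix $K\ge k_*$. All quantities in Algorithm~\ref{alg} are rational functions of the original data $(A,x_0)$. Each requirement for an iteration to be well defined says that one such function is nonzero. Multiplying the numerators, we see that iterations $0,\dots,K$ are well defined exactly where a certain polynomial in $(A,x_0)$ is nonzero. The zero set of a nonzero polynomial has measure zero, and there are countably many $K$. It thus suffices to find, for each $K$, one run that is well defined through iteration $K$. In (ii), $A$ is given. In (iii), we may choose it.

Select $k_*+1$ distinct eigenvalues $\mu_0,\dots,\mu_{k_*}$ of $G$, and call the last $m+2$ of them $\lambda_0,\dots,\lambda_{m+1}$. We first arrange that $P_j(\theta)\neq0$ for all $j$.
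\begin{itemize}
\item In (ii), list the eigenvalues in decreasing order, so that $0<\theta<1$. Since the schedule is one-sided, $\chi_j/\chi_0\geq0$ for all $j$. Hence $P_j(\theta)/\chi_0>0$ by \eqref{eq:P}.
\item In (iii), choose eigenvalues different from $1$. The coefficients of $P_j$ do not depend on $\lambda_{m+1}$, and $P_j(0)=\chi_0\neq0$. So it suffices that $\lambda_{m+1}$ avoid a countable set.
\end{itemize}
A run that starts in the span of corresponding eigenvectors stays there, so we may assume that $n=k_*+1$.

For small $z\in\mathbb{R}^{k_*}$, there is a symmetric tridiagonal matrix $T(z)$ with subdiagonal $z$ and eigenvalues $\mu_i$, depending continuously on $z$, with $T(0)=\diag(\mu_i)$. This follows from the implicit function theorem, because the eigenvalues are simple and their Jacobian with respect to the diagonal entries is the identity at $\diag(\mu_i)$. The algorithm is invariant under orthogonal changes of basis, so we may take $G=T(z)$ for any such $z$.

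Restrict $z$ to a small open ball about $0$ on which, for each $k<k_*$, the eliminations of iteration $k$ applied to $e_\ell,\dots,e_{k-1}$ exist and leave a positive definite matrix. This is possible because it holds at $z=0$.

Consider the run that enters iteration $k_*$ at $e_{k_*}$ with stored steps $e_{k_*-m},\dots,e_{k_*-1}$. First let the last $m+1$ components of $z$ equal $t$, and the others $0$. The run is then confined to the trailing block of order $m+2$. By Lemma~\ref{lem:model}, it is well defined through iteration $K$ for some small $t\ne0$. By continuity, it remains so after a small perturbation that makes every component of $z$ nonzero.

For this $z$, start Algorithm~\ref{alg} at $x_0=T(z)^{-1}e_0$. By induction, each iteration $k<k_*$ is a well-defined PCG iteration. Indeed, Lemma~\ref{lem:tri} gives $x_k\neq0$ and $u_i=\pm e_i$ for $i<k$, the choice of the ball gives $Z_k\succ0$, and Corollary~\ref{cor:iff} applies. The method therefore enters iteration $k_*$ in the state just considered, up to nonzero scalings of the point and of the stored steps. By \eqref{eq:elim}, those scalings do not affect whether later iterations are well defined. \qed

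\section{Loss of acceleration in LDFP and LSR1}\label{sec:lower}

We now show that LDFP and LSR1 also lose the $O(\sqrt\kappa)$ complexity of PCG. This happens in the smallest dimension in which they can differ from it.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0>0$ and $C_0\ge1$ with the following property. Let $m\ge1$, $\kappa\ge C_0m^2$, and $H_0=I$. Consider either LSR1($m$) together with a number $\mu\geq2$, or LDFP($m$) with $\mu=\infty$. There exist $x_0$ and $A\succ0$ of order $m+2$, with condition number at most $\kappa$ and, for LSR1, smallest eigenvalue $\mu$, such that the method does not break down and, for every $\varepsilon\in(0,\frac12]$,
\[
q(x_k)-q(x_*)\le\varepsilon\big(q(x_0)-q(x_*)\big)
\quad\Longrightarrow\quad
k\ge c_0\,\frac{\kappa}{m}\,\min\Big\{\log\frac1\varepsilon,\ \frac{\kappa}{m^2},\ \mu\Big\}.
\]
\end{theorem}

The proof shows that the method performs $m+1$ interleaved zigzags. Each resembles the two-dimensional zigzag of steepest descent studied by Akaike \cite{Akaike}.

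\subsection{Construction of the problem}

Let $N=m+1$, $\eta=24N^2/\kappa$, and $h=\eta/N$. Since $\eta\le96/C_0$, we may assume that $\eta$ is below any given absolute constant. Set
\[
t_i=\frac{N+i}{3N}\quad(0\le i\le m),\qquad t_N=1,
\]
and define matrices of order $N+1$ by
\[
W_{ij}=\min(t_i,t_j),\qquad D=\diag(\sqrt h,\dots,\sqrt h,1),\qquad M=DWD.
\]
With $t_{-1}=0$, we have $W=S\diag(t_i-t_{i-1})S^T$, where $S$ is the lower triangular matrix of ones. Hence, with $w_{-1}=0$,
\begin{equation}\label{eq:Winv}
w^TW^{-1}w=\sum_{i=0}^N\frac{(w_i-w_{i-1})^2}{t_i-t_{i-1}}\le12N\|w\|^2.
\end{equation}
Thus $M^{-1}$ is tridiagonal with nonzero subdiagonal entries, and $\lambda_{\min}(M)\ge h/(12N)=2/\kappa$. Also $1\le\lambda_{\max}(M)\le\tr M\le1+\eta\le2$. So the condition number of $M$ is at most $\kappa$.

Since $H_0=I$, we have $G=A$. Choose
\[
\begin{aligned}
G&=M^{-1},&\sigma&=0&&\text{for LDFP},\\
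G&=I+(\sigma M)^{-1},\quad&\sigma&=\frac1{(\mu-1)\lambda_{\max}(M)}\quad&&\text{for LSR1}.
\end{aligned}
\]
In both cases, $0\le\sigma\le2/\mu\le1$, and $G$ is a positive multiple of $M^{-1}+\sigma I$. Its condition number is at most $\kappa$, and $\lambda_{\min}(G)=\mu$ for LSR1. Theorem~\ref{thm:upper} excludes breakdown.

In normalized variables, let $x_0=Dw$, where $w_N=1$ and components $1,\dots,N$ of $(W^{-1}+\sigma D^2)w$ vanish. Then $Gx_0$ is a nonzero multiple of $e_0$. In terms of $\varphi_i=(w_{i-1}-w_i)/(t_i-t_{i-1})$, the equations for $w$ read, by \eqref{eq:Winv},
\[
\varphi_N=\sigma,\qquad \varphi_i=\varphi_{i+1}+\sigma hw_i\quad(1\le i\le m).
\]
Hence $w_0\ge\dots\ge w_N=1$ and $\varphi_i\le1+\eta w_0$. Summing the differences $w_{i-1}-w_i$ gives $w_0\le2+\eta w_0$, so $w_0\le4$. Corollary~\ref{cor:iff} and Lemma~\ref{lem:tri} describe the first $N$ iterations, and we obtain
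\begin{equation}\label{eq:start}
\|x_0\|^2\le1+16\eta,\qquad u_i=\pm e_i\quad(0\le i\le m),\qquad x_N=e_N.
\end{equation}

Next, write $M=ff^T+B$ with $f=Me_N=(\sqrt h\,t_0,\dots,\sqrt h\,t_m,1)^T$. Because $M_{NN}=1$, the matrix $B$ is a Schur complement of $M$ bordered by zeros. Thus $B\succeq0$, $Be_N=0$, and $B_{ii}=ht_i(1-t_i)$ for $i\le m$. It follows that
\begin{equation}\label{eq:B}
\tr B\le\eta,\qquad1\le\|f\|^2\le1+\eta,\qquad\|f\|_B=\|f-e_N\|_B\le\eta.
\end{equation}
We measure the slope of step $i$ by
\[
\zeta_i=\frac{|f^Tu_i|}{\|u_i\|_B},\qquad\delta_i=\log\frac{\zeta_i}{\sqrt{1+\sigma}}.
\]
For $i\le m$, \eqref{eq:start} gives $\zeta_i^2=t_i/(1-t_i)\in[\frac12,2]$, and hence $|\delta_i|\le\log2$.

\subsection{A nearly conserved quantity}

The next lemma shows that $|\delta_i|$ changes very little when $i$ increases by $N$, and that progress is slow while it stays bounded.

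\begin{lemma}\label{lem:slope}
There are absolute constants $\eta_0,C_1>0$ such that the following holds when $\eta\le\eta_0$. Let $k\ge N$, $x_k\neq0$, and $|\delta_i|\le1$ for $k-N\le i<k$. Then
\[
\|x_k\|^2\le\big(1+C_1\|u_{k-N}\|_B^2\big)\|x_{k+1}\|^2,
\qquad
|\delta_k+\delta_{k-N}|\le C_1\eta(\eta+\sigma).
\]
\end{lemma}

\begin{proof}
All implied constants below are absolute. By hypothesis, $\zeta_{k-N},\dots,\zeta_{k-1}$ are bounded above and away from zero by absolute constants. Let $v=\pm x_k/\|x_k\|$ and $u=\pm u_{k-N}$, with signs such that $f^Tv\ge0$ and $f^Tu>0$. Put $\nu=\|u\|_B>0$ and $\zeta=\zeta_{k-N}$, so that $f^Tu=\zeta\nu$.

By Lemma~\ref{lem:elim}(i), $u_{k-N},\dots,u_{k-1},v$ is an orthonormal basis. Write $f=(f^Tv)v+z$. Then
\[
\|z\|^2=\sum_{i=k-N}^{k-1}\zeta_i^2\|u_i\|_B^2=O(\tr B)=O(\eta).
\]
With \eqref{eq:B}, this gives
\[
f^Tv=1+O(\eta),\qquad
\|v\|_B\le\frac{\|f\|_B+\sqrt\eta\,\|z\|}{f^Tv}=O(\eta).
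\]
Let $M_2=[v\ u]^TM[v\ u]$ and $\Delta=\det M_2$. Using $|u^TBv|\le\nu\|v\|_B$, we obtain
\begin{equation}\label{eq:entries}
\begin{aligned}
v^TMv&=1+O(\eta),&\qquad u^TMv&=\nu(\zeta+O(\eta)),\\
u^TMu&=\nu^2(1+\zeta^2),&\Delta&=\nu^2(1+O(\eta)).
\end{aligned}
\end{equation}

The matrix $Z_k$ acts on $\spn\{v,u\}$. For LDFP, \eqref{eq:elim} is Gaussian elimination on $G=M^{-1}$. So $Z_k$ is a Schur complement, and $Z_k=M_2^{-1}$. For LSR1, \eqref{eq:elim} is Gaussian elimination on $G-I$, so $Z_k=I+(\sigma M_2)^{-1}$. In both cases, $Z_k$ is a multiple of $M_2^{-1}+\sigma I$. Its first column shows that $u_k$ is parallel to
\[
d=\theta v-u,\qquad\theta=\frac{u^TMu+\sigma\Delta}{u^TMv}=O(\nu).
\]
The line search gives $\|x_k\|^2=(1+\theta^2)\|x_{k+1}\|^2$, which proves the first inequality.

By the definition of $\theta$, we have $u^TMd=\sigma\Delta$, that is,
\begin{equation}\label{eq:key}
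(f^Tu)(f^Td)=-u^TBd+\sigma\Delta.
\end{equation}
Now $\|d+u\|_B=|\theta|\,\|v\|_B=O(\eta\nu)$. Hence $\|d\|_B=\nu(1+O(\eta))$, and
\[
2\big(\nu\|d\|_B+u^TBd\big)=\|d+u\|_B^2-(\|d\|_B-\nu)^2=O(\eta^2\nu^2).
\]
Divide \eqref{eq:key} by $\nu\|d\|_B$ and use \eqref{eq:entries}. The right-hand side is positive for small $\eta$, so
\[
\zeta_{k-N}\,\zeta_k=1+O(\eta^2)+\sigma\big(1+O(\eta)\big)
=(1+\sigma)\big(1+O(\eta(\eta+\sigma))\big).
\]
Taking logarithms proves the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $C_0$ so that $\eta\le\eta_0$ and $16\eta\le\frac12\log2$. Let
\[
\bar k=\frac{N}{4C_1\eta(\eta+\sigma)}.
\]
By \eqref{eq:start}, Lemma~\ref{lem:slope}, and induction, every $k\le\bar k$ satisfies $x_k\neq0$ and
\[
|\delta_k|\le\log2+\lfloor k/N\rfloor\,C_1\eta(\eta+\sigma)\le\log2+\tfrac14<1.
\]
Any $N$ consecutive vectors $u_i$ are orthonormal, so the corresponding numbers $\|u_i\|_B^2$ sum to at most $\tr B\le\eta$. The norms $\|x_k\|$ are nonincreasing. Hence, for all $k\le\bar k$,
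\[
\log\frac{\|x_0\|^2}{\|x_k\|^2}
\le16\eta+C_1\sum_{i=0}^{k-N-1}\|u_i\|_B^2
\le\tfrac12\log2+\frac{C_1\eta k}{N}.
\]
If $\|x_k\|^2\le\varepsilon\|x_0\|^2$ with $\varepsilon\le\frac12$, then either $k>\bar k$ or $k\ge N\log(1/\varepsilon)/(2C_1\eta)$. The result follows from
\[
\frac N\eta\ge\frac{\kappa}{48m},\qquad
\frac1{\eta+\sigma}\ge\frac12\min\Big\{\frac{\kappa}{96m^2},\frac\mu2\Big\}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:complexity}
Consider LDFP($m$) or LSR1($m$) with $H_0=I$. Let $\mathcal K(m,\kappa,\varepsilon)$ be the worst-case number of iterations needed to multiply $q-q(x_*)$ by at most $\varepsilon\le\frac12$. The worst case is over all dimensions, all $x_0$, and all $A\succeq2I$ with condition number at most $\kappa$. As $\kappa\to\infty$:
\begin{enumerate}
\item[(i)] For fixed $m$, $\mathcal K=\Theta(\kappa\log(1/\varepsilon))$ uniformly in $e^{-\kappa}\le\varepsilon\le\frac12$.
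\item[(ii)] For fixed $\varepsilon$, $\mathcal K=O(\sqrt\kappa)$ requires $m=\Omega(\sqrt\kappa)$, and it holds if $m\ge\frac14\sqrt\kappa\log(4/\varepsilon)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} gives $\mathcal K\le\lceil\frac\kappa4\log\frac1\varepsilon\rceil$. The lower bounds follow from Theorem~\ref{thm:lower}. For LSR1, take $\mu=\kappa$. For LDFP, \eqref{eq:elim} shows that scaling $G$ does not change the normalized iterates, so we can arrange $A\succeq2I$. The last assertion follows from \eqref{eq:cheb}, because the first $m+1$ iterations are those of PCG.
\end{proof}

\section{Discussion}

The effect of discarding a pair on the search direction is a single term whose coefficient is a product over the stored updates. One BFGS update anywhere in memory cancels it. In particular, the methods of Corollary~\ref{cor:repair} have exactly the PCG directions, so they can be truncated as in \cite{Steihaug,BCDMO} to compute trust-region steps. If the term is left in place even once, finite termination is generically lost.

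The name LSR1 is used for two different operators. The recursion displayed in \cite[\S6]{BCDMO}, read with the usual SR1 denominators, keeps its rank-one terms as first computed. By Proposition~\ref{prop:frozen}, it follows PCG in exact arithmetic unless it breaks down. The departure after about $m$ iterations reported in \cite[\S7]{BCDMO} is instead what Corollary~\ref{cor:sr1} predicts for the rebuilt operator. We have not examined the code used there, and we make no claim about floating-point behavior.

Several questions remain open. Theorem~\ref{thm:lower} does not cover $0<\phi<1$, for which we prove loss of termination but do not know whether an $O(\sqrt\kappa)$ bound survives. It also does not cover LSR1 when the smallest eigenvalue of $H_0A$ is below $2$. Finally, when $m$ grows more slowly than $\sqrt\kappa$, our upper and lower bounds at fixed accuracy differ by a factor of order $m$.

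\end{document}
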